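# Logarithmic Minimax Rates for the Pattern of an Oscillation Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillation process is a periodic pattern observed along a hidden phase. For a Gaussian random walk phase whose drift is an irrational multiple of $\pi$, Dahlhaus, Dumont, Le Corff and Neddermeyer proved that the pattern is identifiable. We study how accurately it can be estimated in this model. On closed sets of patterns with minimal period $2\pi$ in a Hölder ball of order $s>1$, a moment estimator attains the rate $(\log n)^{-s/2}$, with the drift and both variances unknown in a compact set. This rate is optimal on neighbourhoods of patterns with a flat segment, even with known parameters and no observation noise. For $s>2$ closedness cannot be dropped: an inner function of two variables gives the lower bound $(\log n)^{-(s+1)/3}$ over all patterns of minimal period $2\pi$ in the ball. The cube root is sharp on balls of analytic patterns. There, for known parameters and almost every drift, the minimax risk is $\exp\{-\Theta((\log n)^{1/3})\}$.

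## 1 Introduction

We consider the estimation of a $2\pi$-periodic function $f$, called the pattern, from observations
$$Y_t=f(\phi_t)+\varepsilon_t,\qquad t=1,\dots,n,\qquad \varepsilon_t\sim\mathcal N(0,\sigma_\varepsilon^2),\tag{1}$$
whose phases are hidden and satisfy
$$\phi_t=\phi_{t-1}+\omega+\eta_t,\qquad \eta_t\sim\mathcal N(0,\sigma^2).\tag{2}$$
Here $\phi_0$ is uniform on $[0,2\pi]$, and $\phi_0$ and all $\varepsilon_t,\eta_t$ are independent. Throughout, $\omega\in(0,\pi)$, $\sigma>0$ and $\sigma_\varepsilon\ge0$.

Dahlhaus et al. (2017) introduced this model for data such as electrocardiograms. For $\omega\notin\pi\mathbb Q$ they showed that the law of the observations determines the *basic cycle*, that is, the pattern rescaled to minimal period $2\pi$, up to a shift. They also proposed a nonparametric EM estimator and left its asymptotics open. We ask how far their identifiability theorem can be strengthened to a rate of convergence, for any estimator.

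There are two different limits. On a closed set of smooth basic cycles, the harmonics up to order $\sqrt{\log n}$ can be recovered. This gives the rate $(\log n)^{-s/2}$, which is optimal near patterns with a flat segment. The lower bound holds for $\sigma_\varepsilon=0$, so it is caused by the hidden phase alone. Over all basic cycles, the order up to which harmonics can be aligned with exponential accuracy drops to $(\log n)^{1/3}$.

The first rate is familiar from regression with Gaussian errors in the variables (Fan and Truong, 1993). There a noisy copy of the regressor is observed, whereas in (1) it is not. For hidden Markov models with finitely many states, minimax rates are given by De Castro et al. (2016) and Abraham et al. (2023). For continuous state spaces, Dumont and Le Corff (2017) and Gassiat et al. (2020) prove identifiability and consistency in related models, and the latter raise the question of rates. With $\sigma_\varepsilon=0$, model (1) is a scenery reconstruction problem. Matzinger and Lember (2006) treat this problem on finite cycles and Gross (2020) on the torus, both from an infinite record. We are not aware of published risk bounds for the pattern in (1), (2).

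Several ideas used below come from elsewhere. Hiding the relative phase of two adjacent harmonics is the device of Bandeira et al. (2017) in multi-reference alignment. We combine it with rational inner functions (Rudin, 1969), whose one-sided spectra also underlie the crystalline measures of Kurasov and Sarnak (2020). Moment matching by the Borsuk–Ulam theorem goes back to Hobby and Rice (1965). Neighbouring observations serve as instruments in spectral methods for hidden Markov models (Hsu et al., 2012). Our volume bound for a greedy basis follows the reduced basis literature (DeVore et al., 2013).

Section 2 states the theorems. Section 3 describes the estimator, and Section 4 the two examples behind the lower bounds. Section 5 discusses what remains open. The propositions are proved in Sections 6 and 7.

## 2 Minimax Rates for Oscillation Processes

Integrals and norms on $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to the uniform probability measure. Put $e_k(x)=e^{ikx}$, $c_k(f)=\langle f,e_k\rangle$ and $L=\log n$. The transition operator $Pu(x)=\mathbf E\,u(x+\omega+\eta_1)$ satisfies
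$$Pe_k=\lambda_ke_k,\qquad \lambda_k=e^{ik\omega-k^2\sigma^2/2}.$$
The letters $c,C$ denote positive constants that may change from line to line. We first fix the formulation of the problem.

1) *Shifts.* Shifting $f$ does not change the law of the data, so we use the losses
$$d_p(f,g)=\inf_\tau\|f-g(\cdot+\tau)\|_p,\qquad 1\le p\le\infty .$$
For known $(\omega,\sigma,\sigma_\varepsilon)$ let $\mathcal R_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbf E\,d_p(\hat f,f)$. We prove all upper bounds for $p=\infty$ and all lower bounds for $p=1$. They therefore hold for every $p$.

2) *Basic cycles.* A pattern is a basic cycle if the integers $k\geq1$ with $c_k(f)\ne0$ have greatest common divisor one. Equivalently, there are integers $k_1,\dots,k_r$, not necessarily distinct, with
$$k_1+\dots+k_r=1,\qquad c_{k_1}(f)\cdots c_{k_r}(f)\ne0.\tag{3}$$

3) *Smoothness.* Let $\mathcal H(s,R)$ be the Hölder ball $\{\|f\|_{C^s}\le R\}$ of real patterns. For $s>1$ it is compact in $C^1$. Let $\mathcal A(b,R)$ be the set of real patterns that extend holomorphically to $|\operatorname{Im}x|<b$ with modulus at most $R$. We write $\mathcal H^\circ$ and $\mathcal A^\circ$ for the sets of all basic cycles in these balls.

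**Theorem 2.1.** *Let $s>1$, and let $\mathcal C\subset\mathcal H(s,R)$ be a set of basic cycles that is closed under uniform convergence.*

*(a) Let $\Theta_0$ be a compact set of triples $(\omega,\sigma,\sigma_\varepsilon)$ with $\omega\notin\pi\mathbb Q$. There is an estimator $\hat f$ such that, for all large $n$ and all parameters in $\mathcal C\times\Theta_0$,*
$$\mathbf E\,d_\infty(\hat f,f)\le C_sR\Big(\frac{\sigma^2}{\log n}\Big)^{s/2},$$
*where $C_s$ depends only on $s$.*

*(b) Suppose that $\mathcal C$ contains a $C^s$-ball whose centre is constant on some interval. There is $c>0$, depending only on $s$ and $\mathcal C$, such that for every fixed $(\omega,\sigma,\sigma_\varepsilon)$ and all large $n$,*
$$\mathcal R_n(\mathcal C)\ge c\Big(\frac{\sigma^2}{\log n}\Big)^{s/2}.$$

Both parts apply to $\mathcal C=\{f\in\mathcal H(s,R):|c_1(f)|\ge a\}$ when $a>0$ is small enough. Neither constant depends on $\sigma_\varepsilon$.

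The constant in (a) does not depend on $\mathcal C$ either, so one might expect the same rate over all basic cycles. For $s>2$ this is false.

**Theorem 2.2.** *Fix $s>1$, $b>0$, $R>0$ and $(\omega,\sigma,\sigma_\varepsilon)$.*

*(a) For all large $n$,*
$$\mathcal R_n(\mathcal H^\circ)\ge c(\log n)^{-(s+1)/3},\qquad \mathcal R_n(\mathcal A^\circ)\ge \exp\{-C(\log n)^{1/3}\}.$$

*(b) Assume that, for some $C_0$,*
$$|\sin k\omega|\ge e^{-C_0k^2}\quad\text{for all }k\ge1.\tag{4}$$
*Then, for all large $n$,*
$$\mathcal R_n(\mathcal H(s,R))\le C(\log n)^{-s/3},\qquad \mathcal R_n(\mathcal A(b,R))\le \exp\{-c(\log n)^{1/3}\}.$$

Condition (4) holds whenever $\omega/\pi$ is irrational and not a Liouville number, hence for almost every $\omega$.

## 3 Statistical Inference by Moment Matching

### 3.1 The Estimator

Write $\vartheta=(f,\omega,\sigma,\sigma_\varepsilon)$. The parameter set $\Theta$ is $\mathcal C\times\Theta_0$ for Theorem 2.1. For Theorem 2.2 it is the relevant ball, with the other parameters fixed.

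Let $J=\lfloor L^{3/4}\rfloor$, and let $\mu(\vartheta)$ be the vector of all moments
$$\mathbf E_\vartheta\,Y_1^{p_1}\cdots Y_J^{p_J},\qquad p_1+\dots+p_J\le J.\tag{5}$$
Let $\hat\mu$ be the vector of the corresponding averages over all windows of length $J$ in the sample. Choose $\hat\vartheta\in\Theta$ to minimize $\|\hat\mu-\mu(\cdot)\|_\infty$ up to an error $n^{-1/3}/3$, and let $\hat f$ be its first component. The choice can be made measurably, using a countable subset of $\Theta$ with dense image under $\mu$.

There are at most $4^J$ monomials in (5), and each has second moment at most $(CJ)^J=n^{o(1)}$. By the Markov property, two copies of a monomial at lag $\ell\ge J$ have correlation at most $|\lambda_1|^{\ell-J+1}$ in absolute value. Each coordinate of $\hat\mu$ therefore has variance at most $n^{-1+o(1)}$. Chebyshev's inequality and a union bound give, uniformly on $\Theta$,
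$$\mathbf P_\vartheta\big(\|\mu(\hat\vartheta)-\mu(\vartheta)\|_\infty>n^{-1/3}\big)\le n^{-1/3+o(1)}.\tag{6}$$

### 3.2 Stability of the Pattern

It remains to show that close moments imply close patterns. Put
$$\Delta_K(f,g)=\min_\tau\max_{|k|\le K}|c_k(g)-e^{ik\tau}c_k(f)|.$$

**Proposition 3.1.** *Let $\Theta=\mathcal C\times\Theta_0$ be as in Theorem 2.1(a), and let $n$ be large. If $\vartheta=(f,\omega,\sigma,\sigma_\varepsilon)$ and $\vartheta'=(g,\omega',\sigma',\sigma_\varepsilon')$ in $\Theta$ satisfy $\|\mu(\vartheta)-\mu(\vartheta')\|_\infty\le n^{-1/3}$, then*
$$\Delta_K(f,g)\le n^{-1/14}\qquad\text{for }K=\big\lfloor\sigma^{-1}\sqrt{2L/39}\big\rfloor .$$

**Proposition 3.2.** *Fix $R$, $\sigma$ and a drift $\omega$ satisfying (4). There are $c_*,C>0$ such that the following holds for large $n$. If $f,g$ are measurable patterns bounded by $R$ whose moments (5), for these values of $\omega,\sigma$, differ by at most $n^{-1/3}$, then*
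$$\Delta_K(f,g)\le Ce^{-K}\qquad\text{for }K=\lfloor c_*L^{1/3}\rfloor .$$

Both propositions are proved in Section 7.

**Proof of Theorems 2.1(a) and 2.2(b).** For $f,g\in\mathcal H(s,R)$, approximation by de la Vallée Poussin means gives
$$d_\infty(f,g)\le(2K+1)\Delta_K(f,g)+C_sRK^{-s}.$$
On $\mathcal A(b,R)$ we have $|c_k|\le Re^{-b|k|}$, so the last term can be replaced by $Ce^{-bK}$. Outside the event in (6), apply the relevant proposition to $\vartheta$ and $\hat\vartheta$. On that event the loss is at most $2R$. $\square$

## 4 Examples of Nearly Indistinguishable Patterns

Let $\mathrm{TV}_n(f,g)$ be the total variation distance between the laws of $(f(\phi_t))_{t\le n}$ and $(g(\phi_t))_{t\le n}$. Adding independent noise cannot increase this distance. Le Cam's two-point inequality therefore gives, for every $\sigma_\varepsilon\geq0$,
$$\mathcal R_n(\{f,g\})\ge\tfrac12\,d_1(f,g)\,\big(1-\mathrm{TV}_n(f,g)\big).\tag{7}$$

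It is not enough to give $f$ and $g$ the same low harmonics. The statistician can apply any function $h$ to the data, and high harmonics of $f$ usually produce low harmonics of $h\circ f$. Both examples control all $h$ at once.

### 4.1 A Pattern with a Flat Segment

We place identical small bumps on the flat segment in two different arrangements, whose positions have the same trigonometric moments.

**Proposition 4.1.** *Let $s>1$ and $\epsilon>0$, and let $f_0\in C^s$ be a basic cycle that is constant on an interval. There is $c=c(f_0,s,\epsilon)>0$ such that, for every large $K$, there are patterns $f^+,f^-$ with $\|f^\pm-f_0\|_{C^s}\le\epsilon$ and*
$$d_1(f^+,f^-)\ge cK^{-s},\qquad \mathrm{TV}_n(f^+,f^-)\le\Big(1+\sum_{|k|>K}|\lambda_k|\Big)^n-1 .$$

**Proof of Theorem 2.1(b).** Take $K=\lceil2\sqrt L/\sigma\rceil$. The sum is then $O(n^{-2})$, so $\mathrm{TV}_n\to0$. Apply (7). $\square$

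### 4.2 Two Adjacent Harmonics without a Beat

The square of $\cos mx+\cos((m+1)x+\theta)$ contains the slow beat $\cos(x+\theta)$. We add higher harmonics so that no function of the pattern has a beat. For $0<\beta\le1/4$ let
$$B(z,w)=\frac{zw-\beta(z+w)}{1-\beta(z+w)},\qquad g_\theta(x)=\operatorname{Re}B\big(e^{imx},e^{i(m+1)x+i\theta}\big).\tag{8}$$

**Proposition 4.2.** *There are $m_0$ and $C$, depending only on $\sigma$, such that for $m\ge m_0$ the patterns $g_0$ and $g_{\pi/m}$ are basic cycles and*
$$d_1(g_0,g_{\pi/m})\ge\frac{\beta}{2m+1},\qquad \mathrm{TV}_n(g_0,g_{\pi/m})\le Cn\,e^{-\sigma^2m^3/16}.$$

Informally, detecting $\theta$ takes about $m$ interactions between harmonics, and each is damped by $e^{-cm^2}$. Both propositions of this section are proved in Section 6.

**Proof of Theorem 2.2(a).** Take $m=\lceil(32L/\sigma^2)^{1/3}\rceil$, so that $\mathrm{TV}_n\to0$. Multiplying both patterns by a positive constant does not change $\mathrm{TV}_n$.

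For $\beta=1/4$ we have $\|g_\theta\|_{C^s}\le Cm^s$. After multiplication by $cm^{-s}$, the two patterns lie in $\mathcal H^\circ$ at distance at least $cm^{-s-1}$.

For $\beta=e^{-b(m+1)}/4$, the denominator in (8) has modulus at least $1/2$ when $|z|,|w|\le e^{b(m+1)}$. On the torus $\operatorname{Re}B(z,w)=\frac12\{B(z,w)+B(1/z,1/w)\}$. Hence $g_\theta\in\mathcal A(b,3e^{2b(m+1)})$. After rescaling, the two patterns lie in $\mathcal A^\circ$ at distance at least $e^{-Cm}$. In both cases apply (7). $\square$

## 5 Concluding Remarks

In model (1), (2) no estimator, the nonparametric EM estimator included, converges at a polynomial rate uniformly on a $C^s$-neighbourhood of a basic cycle with a flat segment. Such segments are natural in applications, an example being the isoelectric part of an electrocardiogram.

Our lower bounds compare the noiseless sequences. They therefore also hold for the observation equation $Y_t=a_tf(\phi_t)+b_t+\varepsilon_t$ with phase (2), provided that $(a_t,b_t,\varepsilon_t)_t$ is independent of the phase and its law does not depend on $f$.

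Some questions remain open. On $\mathcal H^\circ$, under (4), we have only located the exponent of $1/\log n$ between $s/3$ and $\min\{s/2,(s+1)/3\}$. We do not determine the local rate near patterns without a flat segment, and we do not treat the ACD phase model of Dahlhaus et al. (2017). The estimator of Section 3 is a theoretical device, and we do not know whether the EM estimator attains the same rates.

## 6 Appendix 1: The Examples

**Proof of Proposition 4.1.**

1) **Construction.** Divide an interval on which $f_0$ is constant into $8K$ cells of length $w\asymp1/K$, with midpoints $x_j$. Let $\psi\geq0$ be smooth, nonzero and supported in $(-1/4,1/4)$. For $u\in[-1,1]^{8K}$ put $y_j(u)=x_j+wu_j/4$ and
$$f^u(x)=f_0(x)+aw^s\sum_{j=1}^{8K}\psi\Big(\frac{x-y_j(u)}w\Big).$$
The $j$th bump lies in the $j$th cell. For small $a=a(s,\epsilon)>0$ we therefore have $\|f^u-f_0\|_{C^s}\le\epsilon$.

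For a bounded Borel function $h$, the difference $h\circ f^u-h\circ f_0$ is a sum of translates, by the $y_j(u)$, of a single function $H$ that does not depend on $u$. Thus
$$c_k(h\circ f^u)=c_k(h\circ f_0)+c_k(H)\,\Phi_k(u),\qquad \Phi_k(u)=\sum_je^{-iky_j(u)}.$$

2) **Matching.** Regard $\Phi=(\Phi_1,\dots,\Phi_{2K})$ as a map into $\mathbb R^{4K}$. Let $q$ range over the unit sphere in the space of real polynomials of degree at most $4K$. For $T>0$ let $u_j(q)$ be $Tq(j)$ clipped to $[-1,1]$. The map $q\mapsto u(q)$ is continuous and odd. By the Borsuk–Ulam theorem, some $q_T$ satisfies $\Phi(u(q_T))=\Phi(-u(q_T))$.

Let $T\to\infty$ along a subsequence on which $q_T\to q\ne0$ and $u(q_T)\to u$. Then $\Phi(u)=\Phi(-u)$. Moreover $|u_j|=1$ whenever $q(j)\neq0$, hence for at least $4K$ indices. With $f^\pm=f^{\pm u}$ we obtain
$$c_k(h\circ f^+)=c_k(h\circ f^-)\qquad\text{for all bounded Borel }h\text{ and }|k|\le2K.\tag{9}$$

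3) **Separation.** If $|u_j|=1$, the $j$th bumps of $f^+$ and $f^-$ have disjoint supports. Hence $\|f^+-f^-\|_1\ge cK^{-s}$.

Choose $k_1,\dots,k_r$ as in (3) for $f_0$. For large $K$, the numbers $c_{k_j}(f^+)=c_{k_j}(f^-)$ are bounded away from zero. So for $|\tau|\le\pi$,
$$\|f^+-f^-(\cdot+\tau)\|_1\ge c\max_j|e^{ik_j\tau}-1|\ge \frac cr\,|e^{i\tau}-1|\ge c'|\tau|.$$
Also $\|f^--f^-(\cdot+\tau)\|_1\le C|\tau|$. The triangle inequality now gives $\|f^+-f^-\|_1\le C\,d_1(f^+,f^-)$.

4) **Total variation.** The phases modulo $2\pi$ have density $\prod_{t=2}^n\varphi(x_t-x_{t-1})$ on $\mathbb T^n$, where $\varphi$ is a wrapped normal density. Let $\varphi_K$ be its Fourier series truncated at degree $K$. Then $\|\varphi-\varphi_K\|_1\le\delta:=\sum_{|k|>K}|\lambda_k|$. Replacing every $\varphi$ by $\varphi_K$ changes the joint density by at most $(1+\delta)^n-1$ in $L^1$.

The resulting signed density is a trigonometric polynomial of degree at most $2K$ in each variable. By (9), it gives the same integral to $\prod_th_t(f^+(x_t))$ and to $\prod_th_t(f^-(x_t))$, for all bounded Borel $h_t$. Its images under $f^+$ and $f^-$, applied coordinatewise, thus coincide. The triangle inequality gives the bound on $\mathrm{TV}_n$. $\square$

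**Proof of Proposition 4.2.**

1) **Separation.** The Taylor series of $B$ is $-\beta z-\beta w$ plus terms of degree at least two. For $m\ge2$ this gives $c_m(g_\theta)=-\beta/2$ and $c_{m+1}(g_\theta)=-\beta e^{i\theta}/2$. In particular $g_\theta$ is a basic cycle.

Given $\tau$, put $\xi=e^{im\tau}$ and $\xi'=e^{i(m+1)\tau+i\pi/m}$. Then $(\xi')^m=-\xi^{m+1}$, so
$$2\le m|\xi'-1|+(m+1)|\xi-1|.$$
Hence one of the two Fourier coefficients of $g_0-g_{\pi/m}(\cdot+\tau)$ at $m$ and $m+1$ has modulus at least $\beta/(2m+1)$.

2) **The spectrum of $B^p$.** On $|z|=|w|=1$, the numerator of $B$ equals $zw$ times the conjugate of its denominator. So $|B|=1$ there, and $B^{-p}=\overline{B^p}$. For $p\in\mathbb Z$ write the absolutely convergent expansion
$$B^p=\sum_{v\in\mathbb Z^2}a_p(v)z^{v^{(1)}}w^{v^{(2)}},\qquad |a_p(v)|\le1.$$
Put $|v|=|v^{(1)}|+|v^{(2)}|$ and $\kappa(v)=mv^{(1)}+(m+1)v^{(2)}$.

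The function $B$ is holomorphic on a neighbourhood of the closed bidisc and vanishes at the origin. For $p>0$, therefore, $a_p(v)\neq0$ requires $v\in\mathbb N_0^2$ and $|v|\ge p$. For $p<0$ the same holds with $-v$ and $|p|$. Consequently
$$\sum_p|a_p(v)|\le\max(1,|v|),\qquad\text{and}\qquad |\kappa(v)|\ge m|v|\ \text{ whenever some }a_p(v)\ne0.\tag{10}$$

3) **Regeneration.** Choose $\rho>0$ with $\rho\le\min\varphi$ and $1-\rho\ge e^{-\sigma^2/4}$. Modulo $2\pi$, each phase increment can be drawn uniformly with probability $\rho$, and otherwise from a law whose characteristic function satisfies
$$\tilde\lambda_0=1,\qquad |\tilde\lambda_k|=|\lambda_k|/(1-\rho)\le e^{-\sigma^2k^2/4}\quad(k\ne0).$$
Given the times of the uniform increments, the phase path splits into independent blocks, each with a uniform starting point. The expected number of blocks of length $\ell$ is at most $n(1-\rho)^{\ell-1}$.

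Put $U_t=B(e^{im\phi_t},e^{i(m+1)\phi_t+i\theta})$, so that $g_\theta(\phi_t)=\operatorname{Re}U_t$. Let $V_\ell$ be the total variation distance between the laws of $(U_1,\dots,U_\ell)$ on one block, for $\theta=0$ and $\theta=\pi/m$. Then
$$\mathrm{TV}_n(g_0,g_{\pi/m})\le n\sum_{\ell\ge1}(1-\rho)^{\ell-1}V_\ell.\tag{11}$$

4) **One block.** For $v_1,\dots,v_\ell\in\mathbb Z^2$ put $k_0=0$ and $k_t=\kappa(v_1+\dots+v_t)$. Expanding each power of $B$ gives
$$\mathbf E\prod_{t=1}^\ell U_t^{p_t}=\sum_{v_1,\dots,v_\ell:\ k_\ell=0}e^{i\theta\sum_tv_t^{(2)}}\prod_{t=1}^\ell a_{p_t}(v_t)\prod_{t=1}^{\ell-1}\tilde\lambda_{-k_t}.$$
Terms with $\sum_tv_t=0$ do not depend on $\theta$. In every other term, $\sum_tv_t$ is a nonzero multiple of $(m+1,-m)$, so $\sum_t|v_t|\ge2m+1$. By (10), each nonzero term also satisfies
$$4\sum_tk_t^2\ge\sum_t(k_t-k_{t-1})^2\ge m^2\sum_t|v_t|.$$
For the terms depending on $\theta$ we obtain
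$$\prod_t|\tilde\lambda_{-k_t}|\le e^{-\sigma^2m^2\sum_t|v_t|/16}\le e^{-\sigma^2m^3/16}\prod_te^{-\sigma^2m^2|v_t|/32}.$$

The total variation distance between two laws on a torus is at most half the $\ell^1$-distance between their Fourier coefficients. Summing over $p_1,\dots,p_\ell$ and using (10), we get
$$V_\ell\le e^{-\sigma^2m^3/16}\Big(1+\sum_{v\ne0}|v|e^{-\sigma^2m^2|v|/32}\Big)^\ell .$$
For large $m$ the bracket is at most $1+\rho$. The series in (11) is then at most $Ce^{-\sigma^2m^3/16}$. $\square$

## 7 Appendix 2: Stability

Let $E_k$ be the orthogonal projection onto $e_k$, and let $\Pi_D=\sum_{|k|\le D}E_k$. We identify a bounded function with the operator of multiplication by it. Put $h_p(x)=\mathbf E(f(x)+\varepsilon_1)^p$, so that $h_0=1$ and $h_1=f$. Then
$$\mathbf E\,Y_1^{p_1}\cdots Y_J^{p_J}=\langle h_{p_1}Ph_{p_2}\cdots Ph_{p_J},1\rangle,\qquad \|h_p\|_\infty\le(CJ)^p\quad(p\le J).\tag{12}$$

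**Proof of Proposition 3.1.** We may enlarge $\mathcal C$ by all shifts of its elements. Suppose that the claim fails along a sequence $n\to\infty$. By compactness we may assume that $\vartheta$ and $\vartheta'$ converge along this sequence.

Primes refer to the model $\vartheta'$. Write $x\approx y$ if $|x-y|\le n^{-1/3+o(1)}$. Call a family of coefficients *moderate* if their absolute values sum to at most $n^{o(1)}$. Choose $M\asymp\sqrt L$ with $|\lambda_M|,|\lambda'_M|\le1/n$. Then $3K<M$, and $C^M=n^{o(1)}$ for every fixed $C$.

1) **The phase parameters.** The limits of $(\omega,\sigma)$ and $(\omega',\sigma')$ agree. This is part of the identifiability theorem of Dahlhaus et al. (2017), and we include the short argument.

In the limit, both models have the same moments $\mathbf EY_1Y_{1+\ell}=\sum_k|c_k|^2\lambda_k^\ell$ for $\ell\ge1$. Comparing the poles of the generating functions gives
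$$\{\lambda_k:c_k(f)\ne0\}=\{\lambda'_k:c_k(g)\ne0\}.$$
Both patterns are basic cycles, so comparing moduli gives $\sigma=\sigma'$. Then $k\omega'\equiv\pm k\omega\pmod{2\pi}$ whenever $c_k(f)\ne0$. Both signs cannot occur among nonzero $k$, since $\omega\notin\pi\mathbb Q$. By (3), $\omega'\equiv\pm\omega$, and so $\omega'=\omega$.

Return to finite $n$, and fix $k\ge1$ such that $c_k(f)$ has a nonzero limit. The polynomial
$$T(z)=z\prod_{|l|\le M,\,l\ne k}(z-\lambda_l)\prod_{|l|\le M}(z-\lambda'_l)$$
has moderate coefficients, degree less than $J$, and no constant term. Also $|T(z)|\le C^M/n$ for $|z|\le1/n$. Hence
$$|c_k(f)|^2T(\lambda_k)\approx\langle T(P)f,f\rangle\approx\langle T(P')g,g\rangle\approx0 .$$
The limiting eigenvalues are distinct and accumulate only at zero. So all factors of $T(\lambda_k)$ other than $\lambda_k-\lambda_k'$ are bounded away from zero, and $\lambda_k\approx\lambda_k'$. Since $\omega-\omega'\to0$, this yields $\omega\approx\omega'$, $\sigma\approx\sigma'$ and $\|P-P'\|\approx0$.

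By (12), we may now replace $P'$ by $P$. The moments (5) of the two models still agree in the sense of $\approx$.

2) **Finitely many harmonics of the phase.** For fixed $j$, the polynomial
$$Q_j(z)=\frac z{\lambda_j}\prod_{|l|\le M,\,l\ne j}\frac{z-\lambda_l}{\lambda_j-\lambda_l}$$
has moderate coefficients, and $\|Q_j(P)-E_j\|\le C^M/n$.

Choose $k_1,\dots,k_r$ as in (3) for the limit of $f$. Put $\zeta=\prod_lc_{k_l}(f)$ and $\zeta'=\prod_lc_{k_l}(g)$. A shift by $\tau$ multiplies such a product by $e^{i\tau}$. We shift $f$ and $g$ so that $\zeta,\zeta'\ge0$. Note that $\zeta$ is bounded away from zero.

Let $N$ be the integer of Lemma 7.1 below. For $1\le j\le N+1$, let $a_1,\dots,a_{jr}=j$ be the partial sums of the list $k_1,\dots,k_r$ repeated $j$ times, and put
$$W_j=E_{a_{jr}}f\cdots E_{a_2}f\,E_{a_1}f.$$
Define $W_{-j}$ in the same way from the $-a_l$, and let $W_0=E_0$. Then $W_j1=\zeta^{|j|}e_j$, so
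$$\zeta^{|j|+|l|}\langle P(h_qe_j),h_pe_l\rangle=\langle W_l^*h_pPh_qW_j1,1\rangle .$$

On the right, replace each of the boundedly many projections $E_a$ by $Q_a(P)$. Since $Q_a(0)=0$, any two multiplications are then separated by a positive power of $P$. For $p,q\le J/3$, the result is a moderate combination of the moments (5). The coefficients are the same in both models.

Taking $p=q=0$ and $j=l=1$ gives $\zeta\approx\zeta'$. Therefore, uniformly in the indices,
$$\langle P(h_qe_j),h_pe_l\rangle\approx\langle P(h'_qe_j),h'_pe_l\rangle,\qquad |j|,|l|\le N+1,\quad p,q\le J/3 .$$
For an array $\alpha=(\alpha_{jp})$ with indices in this range, put $S\alpha=\sum\alpha_{jp}e_jh_p$ and $S'\alpha=\sum\alpha_{jp}e_jh'_p$. For moderate $\alpha$ these functions are bounded by $n^{o(1)}$. For moderate $\alpha$ and $\gamma$ we have
$$\langle PS\alpha,S\gamma\rangle\approx\langle PS'\alpha,S'\gamma\rangle .\tag{13}$$

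3) **Transfer of linear relations.** The identity $f^p=\sum_{q\le p}\binom pq\mathbf E[(i\varepsilon_1)^{p-q}]\,h_q$ has moderate coefficients for $p\le J$. Apply Lemma 7.1 with $D=M+1$, noting that $D^{5/4}=O(L^{5/8})$. We obtain uniformly moderate arrays $\alpha^k,\gamma^k$, supported on $|j|\le N$, with
$$\Pi_{M+1}S\alpha^k=e_k,\qquad \Pi_{M+1}S'\gamma^k=e_k,\qquad |k|\le M .$$
For $\alpha^0$ we take the array representing the constant $1$.

Suppose that $\alpha$ is moderate and $\Pi_MS\alpha=0$. Since $\|P(I-\Pi_M)\|\le1/n$, relation (13) gives, for $|l|\le M$,
$$\lambda_l\,c_l(S'\alpha)\approx\langle PS'\alpha,S'\gamma^l\rangle\approx\langle PS\alpha,S\gamma^l\rangle\approx0 .$$
As $|\lambda_{3K}|\ge n^{-9/39}$, it follows that
$$|c_l(S'\alpha)|\le n^{-4/39+o(1)},\qquad |l|\le3K.\tag{14}$$

4) **Induction on the frequency.** Put $u_k=S'\alpha^k$, so that $u_0=1$. Let $\tilde\alpha^k$ be the array obtained from $\alpha^k$ by increasing the index $j$ by one. This multiplies by $e_1$ in both models:
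$$S\tilde\alpha^k=e_1S\alpha^k,\qquad S'\tilde\alpha^k=e_1u_k.$$
For $0\le k<K$ we thus have $\Pi_MS(\alpha^{k+1}-\tilde\alpha^k)=0$. By (14),
$$|c_l(u_{k+1})-c_{l-1}(u_k)|\le n^{-4/39+o(1)},\qquad |l|\le3K .$$
Adding at most $K$ such errors gives $\|\Pi_{2K}(u_k-e_k)\|_2\le n^{-4/39+o(1)}$ for $0\le k\le K$. Since $|\lambda_{2K}|=n^{-4/39+o(1)}$, also
$$\|Pu_k-\lambda_ke_k\|_2\le n^{-4/39+o(1)}.$$

Finally, $h_1=f$ and $h_1'=g$, so (13) gives
$$\lambda_k\overline{c_k(f)}\approx\langle PS\alpha^k,f\rangle\approx\langle Pu_k,g\rangle=\lambda_k\overline{c_k(g)}+O(n^{-4/39+o(1)}).$$
Divide by $|\lambda_k|\ge n^{-1/39}$. Negative $k$ follow by conjugation. We get $\Delta_K(f,g)\le n^{-1/13+o(1)}$, a contradiction. $\square$

**Proof of Proposition 3.2.** After dividing the patterns by $\max(R,1)$ we may assume $|f|,|g|\le1$. On $L^2(\mathbb T)\oplus L^2(\mathbb T)$ put
$$\mathsf P=P\oplus P,\quad \mathsf M=f\oplus g,\quad \mathsf E_k=E_k\oplus E_k,\quad v_0=\tfrac1{\sqrt2}(1,1),\quad w_0=\tfrac1{\sqrt2}(1,-1).$$
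Call $\mathsf P$ and $\mathsf{PM}$ *letters*. By (12), every product $W$ of at most $J$ letters satisfies
$$|\langle Wv_0,w_0\rangle|\le n^{-1/3}.\tag{15}$$
Let $\delta=e^{-AK^2}$. The constant $A$ is chosen in step 2, and $c_*$ is then taken small in terms of $A$.

1) **An almost invariant subspace.** We construct orthonormal vectors $v_0,v_1,\dots$ greedily. Suppose that $v_0,\dots,v_d$ have been chosen. If, for some letter $T$ and some $j\le d$, the vector $Tv_j$ is at distance more than $\delta$ from their span, let $v_{d+1}$ be its normalized residual. Otherwise stop.

After $d$ steps, the selected vectors $Tv_j$ have an exterior product of norm at least $\delta^d$. Each is of the form $\mathsf Px$ with $\|x\|\le1$. This norm is therefore at most the product of the $d$ largest singular values of $\mathsf P$, which is at most $Ce^{-cd^3}$. So the construction stops with
$$d\le C\sqrt A\,K.$$

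Let $\Pi$ be the orthogonal projection onto the final span. By induction, each $v_j$ is a combination of vectors $Wv_0$, with $W$ a product of at most $d\le J$ letters. The absolute values of the coefficients sum to at most $((d+1)/\delta)^d\le\exp(CA^{3/2}K^3)$. If $c_*$ is small enough, (15) gives
$$\|\Pi w_0\|\le\delta.\tag{16}$$

2) **Products of Fourier coefficients.** Define $\mathcal D(T)=\|(I-\Pi)T\Pi\|_{\rm HS}$, with the Hilbert–Schmidt norm. Then
$$\mathcal D(TT')\le\|T\|\,\mathcal D(T')+\mathcal D(T)\,\|T'\|,$$
and both letters satisfy $\mathcal D\le\delta\sqrt{d+1}$.

Since $\mathsf P$ is normal, $\|\mathsf P\Pi\|_{\rm HS}=\|\Pi\mathsf P\|_{\rm HS}$. The two off-diagonal blocks of $\mathsf P$ with respect to $\Pi$ thus have equal norms, and $\|[\mathsf P,\Pi]\|_{\rm HS}=\sqrt2\,\mathcal D(\mathsf P)$.

By (4), $|\lambda_k-\lambda_l|\ge e^{-CK^2}$ for $|k|\le K$ and all $l\ne k$. Comparing the entries of the commutators in the Fourier basis gives
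$$\mathcal D(\mathsf E_k)\le\|[\mathsf E_k,\Pi]\|_{\rm HS}\le e^{CK^2}\|[\mathsf P,\Pi]\|_{\rm HS}.$$
Hence, for $|k|\le K$, the contraction $\mathsf E_k\mathsf M=\lambda_k^{-1}\mathsf E_k\mathsf{PM}$ satisfies $\mathcal D(\mathsf E_k\mathsf M)\le e^{C_1K^2}\delta\sqrt{d+1}$. Here $C_1$ does not depend on $A$. We take $A=C_1+5$.

Any list of integers $j_1,\dots,j_r\in[-K,K]$ with sum zero can be ordered so that its partial sums $k_1,\dots,k_r$ stay in $[-K,K]$. To do so, choose a term of the opposite sign whenever the current sum is nonzero. For $T=\mathsf E_{k_r}\mathsf M\cdots\mathsf E_{k_1}\mathsf M$ and $r\le2K+1$ we obtain, using (16),
$$\Big|\prod_lc_{j_l}(f)-\prod_lc_{j_l}(g)\Big|=2|\langle Tv_0,w_0\rangle|\le2\|\Pi w_0\|+2\mathcal D(T)\le e^{-4K^2}.\tag{17}$$

3) **Alignment.** Let $G=\{k:0<|k|\le K,\ |c_k(f)|\ge e^{-K}\}$. For $|k|\le K$ outside $G$, the required bound holds for every $\tau$, by (17) applied to the lists $(0)$ and $(k,-k)$. So assume $G\neq\emptyset$, and put $z_k=c_k(g)/c_k(f)$ for $k\in G$.

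A zero-sum list in $[-K,K]$ with more than $2K+1$ terms has two equal partial sums in the ordering above. It therefore contains a proper zero-sum sublist. So every zero-sum list splits into zero-sum lists of length at most $2K+1$. For each such short list in $G$, (17) gives $|\prod_lz_{j_l}-1|\le e^{-K^2}$. Thus every zero-sum list in $G$ with at most $4K^2$ terms satisfies
$$\Big|\prod_lz_{j_l}-1\Big|\le CK^2e^{-K^2}.\tag{18}$$

Let $\nu=\gcd G$, and take a shortest list in $G$ with sum $\nu$. Together with $-\nu$ it has no proper zero-sum sublist, so it has at most $2K$ terms. Let $z$ be the product of the $z_j$ over this list.

Apply (18) to this list joined with its negative, to $(k,-k)$, and to $k/\nu$ copies of the list joined with $-k$. For positive $k\in G$, this shows that $|z|^2$, $|z_k|^2$ and $z^{k/\nu}\overline{z_k}$ all equal $1+O(K^2e^{-K^2})$. With $\tau=\nu^{-1}\arg z$ we get $z_k=e^{ik\tau}+O(K^3e^{-K^2})$ for all $k\in G$, which proves the claim. $\square$

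### 7.1 A Technical Lemma

The lemma says that a fixed number of harmonics, multiplied by powers of $f$, can reproduce any harmonic within a growing frequency band.

**Lemma 7.1.** *Let $\mathcal C$ be a set of non-constant patterns that is compact in $C^1$. There is an integer $N$ such that, for all large $D$, all $f\in\mathcal C$ and all $|k|\le D$, some function*
$$u=\sum_{|j|\le N}\ \sum_{0\le p\le D^{5/4}}\alpha_{jp}\,e_jf^p,\qquad \sum_{j,p}|\alpha_{jp}|\le\exp(D^{5/4}),$$
*satisfies $\Pi_Du=e_k$.*

We use Turán's lemma in the following form (see Nazarov, 1993). For every $\delta>0$ there is $C$ such that $\max_I|q|\ge e^{-CD}\|q\|_\infty$, for every arc $I$ of length $\delta$ and every trigonometric polynomial $q$ of degree at most $D$.

**Proof.** It suffices to show that every trigonometric polynomial $q$ of degree at most $D$ with $\|q\|_\infty=1$ satisfies
$$\max_{|j|\le N,\ p\le D^{5/4}}\Big|\int q\,e_jf^p\Big|\ge\exp(-D^{5/4}).\tag{19}$$
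Indeed, the Hahn–Banach theorem then represents the functional $q\mapsto\int qe_k$ as $q\mapsto\int qu$, with $u$ as in the statement. Fix $R\ge1$ such that $|f|,|f'|\le R$ for all $f\in\mathcal C$.

1) **A regular level.** By Sard's theorem, each $f\in\mathcal C$ has a value $y_0\in(\min f,\max f)$ and a number $\kappa>0$ with $\max(|f-y_0|,|f'|)>\kappa$ everywhere. These conditions are open in $C^1$, so by compactness one $\kappa$ serves for all $f\in\mathcal C$.

The set $\{|f-y_0|<\kappa\}$ is a nonempty union of arcs. On each arc $|f'|>\kappa$, and $f$ passes monotonically through all of $(y_0-\kappa,y_0+\kappa)$. Each arc has length at least $2\kappa/R$, so their number is bounded.

2) **A weighted maximum.** Let $W=q\exp\{-AD(f-y_0)^2\}$, and let $x_0$ maximize $|W|$. Turán's lemma, on an arc where $|f-y_0|\le\kappa/4$, gives $|W(x_0)|\ge\exp(-CD-AD\kappa^2/16)$. Where $|f-y_0|\ge\kappa/2$, we have $|W|\le\exp(-AD\kappa^2/4)$. For a large constant $A$, therefore,
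$$|f(x_0)-y_0|<\kappa/2,\qquad |W(x_0)|\ge e^{-CD}.$$

Maximality gives $|q(x)|\le|q(x_0)|\exp\{CD\min(1,|x-x_0|)\}$ for all real $x$. The functions $e^{\pm iDz}q(z)$ are bounded and holomorphic in the upper and lower half-plane respectively. By subharmonicity,
$$\log|q(x+iy)|\le D|y|+\frac1\pi\int_{\mathbb R}\frac{|y|\log|q(t)|}{(t-x)^2+y^2}\,dt .$$
On the complex disc of radius $\varrho=1/(D\log D)$ around $x_0$, this gives
$$\log|q/q(x_0)|\le CD\varrho\log(1/\varrho)\le C.$$
The Schwarz lemma now yields, for real $x$ with $|x-x_0|\le\varrho$,
$$|W(x)/W(x_0)-1|\le CD\log D\,|x-x_0|.\tag{20}$$
For $|x-x_0|>\varrho$, (20) holds because its left side is at most $2$.

3) **Localization.** Put $H=D^{9/8}$, $\operatorname{sinc}y=(\sin y)/y$, and
$$\Lambda(x)=\operatorname{sinc}^2\big(H(f(x)-f(x_0))\big),\qquad F(x)=\Big(\frac{1+\cos(x-x_0)}2\Big)^N .$$
Changing variables on each arc of step 1, and using $\Lambda\le4/(H\kappa)^2$ off these arcs, we get $\int\Lambda\le C/H$.

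Let $I_0=\{|x-x_0|\le\kappa/(2R)\}$. On $I_0$ we have $\kappa|x-x_0|\le|f(x)-f(x_0)|\le R|x-x_0|$. For fixed $N$ and large $D$ it follows that
$$\int_{I_0}\Lambda F\ge\frac cH,\qquad \int_{I_0}|x-x_0|\,\Lambda\le\frac{C\log H}{H^2},$$
with $c,C$ independent of $N$. Outside $I_0$ we have $|W/W(x_0)|\le1$ and $F\le\epsilon_N$, where $\epsilon_N\to0$ as $N\to\infty$. By (20),
$$\operatorname{Re}\int\frac{W}{W(x_0)}\Lambda F\ge\frac cH-\frac{CD\log D\log H}{H^2}-\frac{C\epsilon_N}H\ge\frac c{2H},$$
if first $N$ and then $D$ is large enough.

4) **Expansion.** We have shown that $|\int q\,G(f)F|\ge e^{-CD}$ for the entire function
$$G(y)=e^{-AD(y-y_0)^2}\operatorname{sinc}^2\big(H(y-f(x_0))\big).$$
Since $|G|\le e^{CH}$ on the disc $|y|\le2R$, its Taylor coefficients satisfy $|G_p|\le e^{CH}(2R)^{-p}$. The terms with $p>D^{5/4}$ contribute at most $2e^{CH}2^{-D^{5/4}}$ to the integral, which is negligible compared with $e^{-CD}$.

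The function $F$ has degree $N$, and the moduli of its Fourier coefficients sum to one. So the maximum in (19) is at least $e^{-CH}$, which exceeds $\exp(-D^{5/4})$ for large $D$. $\square$
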